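# HIERARCHY RECOVERY FROM GRADED PAIRS: SHARP GUARANTEES WITHOUT DECISIVE OR PRESCRIBED HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GDP-Hier learns a hierarchy by fitting pairwise grades with a weighted sum of soft co-assignment heads. Its recovery theorem assumes decisive assignments, full prototype use, a uniformly accurate fit, and knowledge of the depth, cluster counts and grade breakpoints. We first remove decisiveness from that theorem and determine its exact error threshold. Our main result then drops all of these assumptions. For arbitrary heads and weights, the error in the recovered hierarchy is bounded by the mean-square fit and the deficit in marginal entropy. The bound does not involve the depth, the grade gaps, the smallest cluster size or the number of heads, and it is optimal up to absolute constants. Consequently, entropy-regularized fitting discovers an unknown hierarchy from noisy sampled grades.

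## 1 INTRODUCTION

Constrained clustering guides a partition with judgments about pairs (Wagstaff & Cardie, 2000), which deep methods often fit by inner products of soft assignments (Hsu et al., 2019; Nguyen et al., 2023). GDP-Hier (Anonymous, 2027) carries this approach to hierarchies. It uses one head per level and fits only a weighted sum of their relations. An error in one head can therefore be hidden by the others.

Theorem 5.4 of Anonymous (2027), which we call the *GDP theorem*, rules out this cancellation under strong conditions. Head $\ell$ must put mass at least $1-\epsilon_\ell>1/2$ on each argmax and use exactly the true number of clusters. The fit must be within $\delta$ on pairs that connect every true cluster. Recovery then follows if

$$\delta+2\sum_\ell\Delta_\ell\epsilon_\ell<\Delta_{\min},\tag{1}$$

where the $\Delta_\ell$ are the known grade gaps. These conditions can fail in practice. The largest benchmark in that paper has 5,000 constraints for 440,800 samples, and about a quarter of its finest prototypes go unused. The paper also leaves open how to discover a hierarchy whose structure is not prescribed.

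We show that the marginal entropy term of GDP-Hier, introduced there to prevent collapse, can replace the prescribed structure. Different mixtures of partitions can produce the same grades, but those of largest entropy consist of true clusters. Our main theorem is the optimal stable form of this fact.

We prove four things: (i) a strengthening of the GDP theorem with an exact threshold; (ii) recovery by prescribed heads from the mean-square fit alone; (iii) an optimal recovery inequality for arbitrary heads and an unknown hierarchy; and (iv) guarantees for minimizers of the regularized fit, with a minimax lower bound.

## 2 RELATED WORK

**Identifiability from pairwise supervision.** Nguyen et al. (2023) identify a single head with a known cluster count under anchor or scattering conditions. Bao et al. (2022) relate pairwise error to clustering error for two classes, and Zhang & Chen (2026) identify a pairwise relation from distorted judgments. These results do not separate a sum of heads. The GDP theorem is the only earlier guarantee we know for that problem, although the model resembles additive clustering (Shepard & Arabie, 1979).

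**Hierarchy recovery.** Linkage procedures recover planted hierarchies from comparisons or graphs (Ghoshdastidar et al., 2019; Dreveton et al., 2023). Their output is a tree by construction. We ask when heads with no nesting constraint are forced to form the true tree.

**Extremal couplings.** Among random vectors with given marginals, the comonotone one has the largest sum in convex order (Meilijson & Nádas, 1979; Dhaene et al., 2002). This classical principle underlies our entropy comparison at exact fit. Our addition is a stable version that controls the sets themselves, at every scale and under inexact fit.

## 3 PROBLEM FORMULATION

**Hierarchy-induced grades.** Let $\mu$ be the uniform measure on a finite dataset $\mathcal X$. The true partitions $\mathcal S^{(1)},\dots,\mathcal S^{(L)}$ are nested from coarse to fine and have $2\le K^{(1)}<\dots<K^{(L)}$ clusters. We call the finest clusters *leaves* and write $\mu_{\min},\mu_{\max}$ for their extreme masses. Given breakpoints $0=\beta_0<\dots<\beta_L=1$, put $\Delta_\ell=\beta_\ell-\beta_{\ell-1}$ and $\Delta_{\min}=\min_\ell\Delta_\ell$. The grade of a pair is

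$$g_{ab}=\sum_\ell\Delta_\ell\,c^{(\ell)}_{ab},$$

where $c^{(\ell)}_{ab}$ indicates co-membership at level $\ell$.

**Models.** A *model* has finitely many heads $h$, with weights $\omega_h\ge0$ summing to one. Head $h$ gives each sample a probability vector $q^{(h)}_a$ over at most $K$ prototypes. Its relation and the composite relation are

$$r^{(h)}_{ab}=q_a^{(h)\top}q_b^{(h)},\qquad r_{ab}=\sum_h\omega_h r^{(h)}_{ab}.$$

Prototype $(h,k)$ has marginal $\pi_{hk}=\mathbb E_a q^{(h)}_{ak}$ and argmax cluster $C_{hk}$, with ties resolved by the smallest index. A model is *prescribed* if, as in GDP-Hier, it has $L$ heads and head $\ell$ has weight $\Delta_\ell$ and $K^{(\ell)}$ prototypes.

**Fit and entropy.** For independent $a,b\sim\mu$, define

$$\mathcal L=\mathbb E(r_{ab}-g_{ab})^2,\qquad \overline H=\sum_h\omega_hH(\pi_h),\qquad H^\star=\sum_\ell\Delta_\ell H(\mathcal S^{(\ell)}).$$

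Here $H$ is Shannon entropy in nats, applied to cluster masses in $H^\star$. For a prescribed model with evenly spaced breakpoints, $\overline H$ is the head-averaged marginal entropy that GDP-Hier rewards.

## 4 SIZE-ORDERED READOUT

General heads are not labeled by level, so we read levels from prototype sizes. List all prototypes by decreasing $\pi_{hk}$, with a fixed order for ties. For a sample $a$, divide $[0,1)$ into consecutive half-open intervals of lengths $\omega_hq^{(h)}_{ak}$ in this order. Set $\widehat S_a(u)=C_{hk}$ when $u$ lies in the interval of $(h,k)$. This uses only the model.

The target is $S_a(u)=\{b:g_{ab}>u\}$. It is the cluster of $a$ at the level $\ell=\ell(u)$ for which $\beta_{\ell-1}\le u<\beta_\ell$.

We identify sets with their indicators and use the Jaccard distance

$$d(f,f')=\frac{\int|f-f'|}{\int\max(f,f')},\qquad d(0,0)=0.$$

This is a metric on nonnegative integrable functions and is at most one (Marczewski & Steinhaus, 1958). The *hierarchy error* is

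$$\mathcal E=\mathbb E_a\int_0^1 d\big(\widehat S_a(u),S_a(u)\big)^2\,du.$$

If $\mathcal E=0$, the readout returns every true partition and changes exactly at the true breakpoints. It then determines the depth and all cluster counts as well.

## 5 THEORETICAL ANALYSIS

We treat prescribed models first, then arbitrary models, and finally sampled grades.

**Recovery with prescribed heads.** We use a samplewise form of Lemma 5.1 of Anonymous (2027).

**Lemma 5.1 (Rounding).** *Let $p,q$ be probability vectors, and let $\hat c$ indicate that their argmax labels agree. Then*

$$|p^\top q-\hat c|\le(1-\max_kp_k)+(1-\max_kq_k).$$

*If $\hat c=0$, then also $p^\top q\le1/2$.*

The proof is in Appendix A.1. For a prescribed model, define its *indecision* as

$$\vartheta=\max_a\sum_\ell\Delta_\ell\big(1-\max_kq^{(\ell)}_{ak}\big).$$

**Theorem 5.2 (Exact recovery threshold).** *Consider a prescribed model whose head $\ell$ has $K^{(\ell)}$ nonempty argmax clusters for every $\ell$. Suppose constrained within-cluster pairs connect every true cluster, and $r_{ab}\ge g_{ab}-\delta$ on these pairs.*

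*(a) Every head recovers its level if $\delta+2\vartheta<\Delta_\ell$ for all $\ell<L$ and $\delta+\min\{2\vartheta,\Delta_L/2\}<\Delta_L$.*

*(b) If no leaf is a singleton, every head recovers its level whenever*

$$\delta<\delta^\star:=\min\{\Delta_1/3,\ \dots,\ \Delta_{L-1}/3,\ \Delta_L/2\}.$$

*(c) For every hierarchy without singleton leaves and every $\delta>\delta^\star$, some constraint set and model satisfy the hypotheses, even with $|r_{ab}-g_{ab}|\le\delta$ on all constraints, and fail to recover the hierarchy.*

The proof is in Appendix A.2. Part (a) contains the GDP theorem, because $\vartheta\le\sum_\ell\Delta_\ell\epsilon_\ell$ and so (1) implies its conditions. Part (b) assumes nothing about decisiveness. When the fit is averaged over all pairs, full prototype use need not be assumed either.

**Theorem 5.3 (Recovery from mean-square fit).** *Suppose a prescribed model has $\mathcal L<\frac25\Delta_{\min}^2\mu_{\min}^2$. After relabeling each head, the fraction of samples misassigned at one or more levels is at most*

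$$\frac{4\mathcal L}{\Delta_{\min}^2\,\mu_{\min}}.$$

Appendix A.3 gives the proof and shows that the hypothesis and the bound are both tight up to absolute constants.

**Recovery without prescribed structure.** For general models, even an exact fit is insufficient. Take sibling leaves $A,B,C$ with mutual grade $1/3$. Three equally weighted heads that group them as $AB|C$, $AC|B$ and $BC|A$ reproduce these grades, yet each contains a false cluster. This mixture has less entropy than the true one. The next lemma shows that entropy always detects such errors.

**Lemma 5.4 (Stability of nested sets).** *Let $(\Omega,\nu)$ be a finite probability space and $g:\Omega\to[0,1]$, where $A=\{g=1\}$ has mass $p>0$. For $u\in[0,1)$, put $G_u=\{g>u\}$ and $\tau_u=\nu(G_u)$. Let $f_u:\Omega\to[0,1]$ be piecewise constant in $u$, with $s_u=\int f_u\,d\nu$ positive and nonincreasing. Let $z_u$ be the mean of $f_u$ on $A$, and let $r=\int_0^1f_u\,du$. Then*

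$$\frac1{12}\int_0^1d(f_u,G_u)^2du\le\int_0^1\log\frac{s_u}{\tau_u}\,du+\frac{2\|r-g\|_{L^2(\nu)}}{\sqrt p}+2\int_0^1(1-z_u)\log\Big(1+\frac p{s_u}\Big)du.$$

The proof is in Appendix A.4. To state the main result, put

$$\eta=\sqrt{K^{(L)}\mathcal L},\qquad\kappa=K\mu_{\max}.$$

For equal-sized leaves, $\kappa$ is the overclustering ratio $K/K^{(L)}$.

**Theorem 5.5 (Hierarchy recovery for arbitrary heads).** *For every hierarchy and every model,*

$$\mathcal E\le12\,(H^\star-\overline H)+28\,\eta+24\,\eta\log(1+\kappa/\eta),\tag{2}$$

*where the last term is zero at $\eta=0$. In particular, every exact fit has $\overline H\le H^\star$, and equality implies that the readout recovers all levels and breakpoints.*

The proof is in Appendix A.5. The inequality has no smallness condition, and the heads may be diffuse, redundant or mutually inconsistent. Its dependence on both the entropy deficit and the fit is best possible.

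**Proposition 5.6 (Optimality).** *For every multiple $N\ge6$ of three, there is a hierarchy with $N$ equal leaves that has the following properties.*

*(a) For every sufficiently small $x>0$, some model has $\eta=0$, $H^\star-\overline H=x$ and $\mathcal E\ge x/2$.*

*(b) For every integer $\kappa\ge2$ and every $\eta\in(0,1/4]$, some model with these parameters has $\overline H\ge H^\star$ and*

$$\mathcal E\ge\tfrac1{81}\min\{1,\ \eta\log(1+\kappa/\eta)\}.$$

The construction, in Appendix A.6, applies to every ordering of the prototypes.

The readout is needed because Shannon entropy identifies clusters but not the heads that hold them. Two equally weighted heads representing true levels can exchange their clusters inside one coarsest cluster without changing $r$ or $\overline H$. The collision entropy $H_2(\pi)=-\log\|\pi\|_2^2$ removes this freedom. Define $\overline H_2$ and $H_2^\star$ as before, with $H_2$ in place of $H$.

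**Corollary 5.7 (Levelwise partitions).** *The following hold for every model.*

*(a) From the readout at $u$, one can compute a partition whose clustering accuracy against $\mathcal S^{(\ell(u))}$, under optimal one-to-one matching of clusters, satisfies $\int_0^1(1-\mathrm{ACC}(u))\,du\le48\,\mathcal E$.*

*(b) Order the heads by increasing $H_2(\pi_h)$, give them consecutive intervals of lengths $\omega_h$, and let $h(u)$ be the head at $u$. With $d$ taken over pairs,*

$$\int_0^1d\big(r^{(h(u))},c^{(\ell(u))}\big)^2du\le12(H_2^\star-\overline H_2)+24\eta\big(1+\log(1+\kappa)\big).$$

The proof is in Appendix A.7. By (b), in an exact fit with $\overline H_2=H_2^\star$, each head of positive weight equals one true level. The heads are then nested, although nothing constrained them to be.

**Recovery from noisy sampled grades.** Observe $m$ independent triples $(a_i,b_i,y_i)$, where $(a_i,b_i)\sim\mu\times\mu$, $y_i\in[0,1]$ and $\mathbb E[y_i\mid a_i,b_i]=g_{a_ib_i}$. For $\alpha>0$, put

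$$\widehat J=\frac1m\sum_i(r_{a_ib_i}-y_i)^2-\alpha\overline H,\qquad B(\alpha)=\alpha K\big(9+6\log(1+1/\alpha)\big)^2.$$

Let $\widehat J^\star$ be the value of $\widehat J$ at the true one-hot heads with weights $\Delta_\ell$.

**Theorem 5.8 (Recovery by regularized fitting).** *Assume $K\ge K^{(L)}$.*

*(a) Fix a class of models whose composite relations have a $1/m$-net of size at most $e^D$ in the supremum norm. For $t>0$ and $\xi_0\ge0$, with probability at least $1-e^{-t}$, every model in the class with $\widehat J\le\widehat J^\star+\xi_0$ satisfies*

$$\mathcal E\le\frac{12\,\xi}\alpha+B(\alpha),\qquad\xi:=\xi_0+\frac{D+t+3}m.$$

*For $\xi\le1$, the choice $\alpha=\sqrt{\xi/K}/\log(eK/\xi)$ gives $\mathcal E=O\big(\sqrt{K\xi}\,\log(eK/\xi)\big)$.*

*(b) Let a model minimize $\mathcal L-\alpha\overline H$ over all models with $M\ge L$ heads and $K$ prototypes per head. Outside a set of values $u$ of measure at most $B(\alpha)/\mu_{\min}^3$, its readout satisfies $\widehat S_a(u)=S_a(u)$ for every sample $a$.*

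*(c) Let $D\ge1$ be an integer and let $K\ge4$ be a multiple of $2D$. There is a class of $2^D$ hierarchies with $K$ leaves on which, under Bernoulli grades, every estimator of the sets $S_a(u)$ has worst-case expected error at least $\frac1{128}\min\{1,\sqrt{KD/m}\}$.*

The proof is in Appendix A.8. If the class contains the true model, every minimizer of $\widehat J$ qualifies in (a) with $\xi_0=0$. The sampled pairs need not connect any cluster, and $H^\star$ need not be known. In the range covered by (c), the rate is minimax optimal up to one logarithm.

## 6 CONCLUSION

For prescribed heads, accurate fitting forces decisiveness, and the tolerable error is exactly $\delta^\star$. For arbitrary heads, fit and marginal entropy identify the hierarchy with optimal stability. This gives a theoretical answer to the structure-discovery question of Anonymous (2027), requiring only upper bounds on the depth and the number of leaves.

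The analysis has limits. It assumes that the mean grades come from a hierarchy. It covers the fit and entropy terms of GDP-Hier, but not the remaining terms or the convergence of gradient descent. We also do not claim that the sampling rate is optimal when $D$ is much larger than $K$.

## A ADDITIONAL THEORETICAL DETAILS

For leaves $A,B$, let $z^{(h)}_A$ be the mean of $q_a^{(h)}$ over $A$, and let $e_{AB}$ be the mean of $r-g$ over $A\times B$. Bilinearity and Jensen's inequality give

$$e_{AB}=\sum_h\omega_hz_A^{(h)\top}z_B^{(h)}-g_{AB},\qquad\sum_{A,B}\mu(A)\mu(B)\,e_{AB}^2\le\mathcal L.\tag{3}$$

### A.1 PROOF OF LEMMA 5.1

*Proof.* Let $i,j$ be the argmax labels of $p,q$. If $i=j$, then $1\ge p^\top q\ge p_iq_i\ge1-(1-p_i)-(1-q_i)$. If $i\ne j$, then $p^\top q\le q_i+(1-p_i)\le(1-q_j)+(1-p_i)$.

For the last claim, $i\ne j$ implies $q_i\le1/2$. If $p_i\le1/2$, then $p^\top q\le p_i\le1/2$. Otherwise,

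$$p^\top q\le p_iq_i+(1-p_i)(1-q_i)=\tfrac12+2(p_i-\tfrac12)(q_i-\tfrac12)\le\tfrac12.\qquad\square$$

### A.2 PROOF OF THEOREM 5.2

*Proof.* **Recovery.** We follow the descending induction of the GDP theorem. Let $\hat g$ be the composite of the argmax partitions, so that $|r-\hat g|\le2\vartheta$ by Lemma 5.1.

Suppose all levels finer than $\ell$ are recovered, and let $(a,b)$ be a connecting pair in a true level-$\ell$ cluster. If head $\ell$ separates this pair, then $\hat g_{ab}\le g_{ab}-\Delta_\ell$, because the finer indicators are correct and the coarser true indicators equal one. Hence $\delta\ge\Delta_\ell-2\vartheta$. If $\ell=L$, Lemma 5.1 also gives $r_{ab}\le1-\Delta_L/2$, so $\delta\ge\Delta_L/2$. This contradicts the conditions in (a).

By connectivity, each true cluster therefore lies inside one argmax cluster. Both partitions have $K^{(\ell)}$ nonempty clusters, so they coincide. This proves (a).

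**Decisiveness from the fit.** If no leaf is a singleton, each sample $a$ has a constrained partner $b$ in its leaf. Then

$$1-\delta\le r_{ab}\le\sum_\ell\Delta_\ell\max_kq^{(\ell)}_{ak}.$$

Thus $\vartheta\le\delta$, and (b) follows from (a).

**Sharpness.** Choose a spanning tree in each leaf. Working upward, join the children of each cluster with as few edges as possible. The resulting constraint graph is a forest. Its components are the coarsest clusters, and every true cluster induces a subtree. Start from the true one-hot heads.

If $\delta^\star=\Delta_L/2$, move mass $\min\{1,\delta/\Delta_L\}>1/2$ of one sample's finest assignment to a wrong label. Each constrained relation changes by at most $\delta$. All labels remain in use, and level $L$ is wrong.

Otherwise, $\delta^\star=\Delta_\ell/3<\Delta_L/2$ for some $\ell<L$. Since $K^{(\ell+1)}>K^{(\ell)}$, some edge $(a,b)$ has grade $\beta_\ell$. Deleting it splits its level-$\ell$ cluster into two parts. In head $\ell$, give the part containing $b$ the label $k$ of a cluster in another component. This changes the relation on no edge except $(a,b)$, keeps all labels in use, and makes level $\ell$ wrong.

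Next, move mass $1/3$ of $q_a^{(\ell)}$ to $k$, and move mass $\delta^\star/\Delta_L<1/2$ of $q_b^{(L)}$ to the finest label of $a$. No argmax changes, and

$$r_{ab}=\beta_{\ell-1}+\Delta_\ell/3+\delta^\star=g_{ab}-\delta^\star.$$

Every other edge contains at most one of $a,b$, so its error is also at most $\delta^\star$. $\square$

### A.3 PROOF OF THEOREM 5.3

*Proof.* **Leaf labels.** In head $\ell$, label leaf $A$ by the argmax of $z_A^{(\ell)}$, and let $\hat g_{AB}$ be the resulting hard composite. Since $\|z\|_2^2\le\max_kz_k$, we have $\sum_\ell\Delta_\ell(1-\max_kz^{(\ell)}_{Ak})\le|e_{AA}|$. For $A\ne B$, Lemma 5.1, Cauchy–Schwarz and (3) give

$$|\hat g_{AB}-g_{AB}|\le|e_{AB}|+|e_{AA}|+|e_{BB}|\le\sqrt{\tfrac52\big(2e_{AB}^2+e_{AA}^2+e_{BB}^2\big)}\le\frac{\sqrt{5\mathcal L/2}}{\mu_{\min}}<\Delta_{\min}.$$

Now induct from coarse to fine. Suppose the leaf labels recover every level before $\ell$. If leaves in different level-$\ell$ clusters shared a label in head $\ell$, then $\hat g_{AB}\ge g_{AB}+\Delta_\ell$, a contradiction. The $K^{(\ell)}$ true clusters thus use disjoint nonempty sets of labels. There are only $K^{(\ell)}$ labels, so each cluster uses exactly one.

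**Sample labels.** Suppose $a\in A$ disagrees with its leaf label in some head $\ell$. Lemma 5.1 gives $q_a^{(\ell)\top}z_A^{(\ell)}\le1/2$. The mean of $g_{ab}-r_{ab}$ over $b\in A$ is therefore at least $\Delta_\ell/2$, and

$$\mathbb E_b(r_{ab}-g_{ab})^2\ge\mu_{\min}\Delta_{\min}^2/4.$$

Averaging over $a$ proves the bound.

**Tightness.** Take equal gaps. Move mass $\rho<\mu_{\min}/2$ from a smallest leaf to a sibling of the same size, in the finest head only. The error is $\rho$, while $\mathcal L\le4\Delta_{\min}^2\mu_{\min}\rho$.

For the hypothesis, take leaves $A,A'$ of small mass $\mu_{\min}$ and two equal large leaves $B,B'$, with coarse partition $\{A,A',B\cup B'\}$. Let head 1 be $\{A\cup A',B,B'\}$ and head 2 be $\{A,A',B\cup B'\}$. Then $\mathcal L=2\Delta_{\min}^2\mu_{\min}^2$, but the error is at least $1/2-\mu_{\min}$. $\square$

### A.4 PROOF OF LEMMA 5.4

*Proof.* Order $\Omega$ by decreasing $g$, and represent its points by consecutive subintervals of $(0,1)$ whose lengths are their masses. Then $A=(0,p)$ and $G_u=(0,\tau_u)$.

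Replace each $f_u$ on $A$ by its mean $z_u$. Since $A\subseteq G_u$, this preserves $d(f_u,G_u)$. It also preserves $s_u$ and the values of $r$ outside $A$, which are the only values of $r$ used below.

**One set.** Let $f:(0,1)\to[0,1]$ have integral $s>0$, and let $I=\mathbf 1_{(0,\tau)}$ with $0<\tau\le1$. We claim that

$$\frac{d(f,I)^2}{12}\le\log\frac s\tau+\int_0^1\frac{2\,(I(t)-f(t))}{s+t}\,dt.\tag{4}$$

Put $v=|s-\tau|/(s+\tau)$ and $w=\int_0^s(1-f)=\int_s^1f$. Split $I-f$ as $(I-\mathbf 1_{(0,s)})+(\mathbf 1_{(0,s)}-f)$. Together with the logarithm, the first part contributes

$$\log\frac s\tau+2\log\frac{s+\tau}{2s}=-\log(1-v^2)\ge v^2.$$

The kernel $2/(s+t)$ decreases in $t$, and $0\le f\le1$. The second part therefore contributes at least

$$\int_{s-w}^s\frac{2\,dt}{s+t}-\int_s^{s+w}\frac{2\,dt}{s+t}=-2\log\Big(1-\frac{w^2}{4s^2}\Big)\ge\frac{w^2}{2s^2}.$$

On the other hand,

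$$d(f,I)\le\frac{2w+|s-\tau|}{\max(s,\tau)}\le\frac{2w}s+2v.$$

Cauchy–Schwarz gives $d(f,I)^2\le(8+4)\big(w^2/(2s^2)+v^2\big)$, which proves (4).

**All sets.** Apply (4) to $f_u$ and $G_u$, and integrate over $u$. It remains to bound $\int_0^1W(t)\,dt$, where

$$W(t)=\int_0^1\frac2{s_u+t}\Big(\mathbf 1[u<g(t)]-f_u(t)\Big)du.$$

Fix $t>p$, so that $g(t)<1$. For $u<g(t)$, the bracket is nonnegative and $s_u\ge s_{g(t)}$. For $u\ge g(t)$, it is nonpositive and $s_u\le s_{g(t)}$. In both cases, replacing $s_u$ by $s_{g(t)}$ can only increase the integrand. Hence

$$W(t)\le\frac{2\,(g(t)-r(t))}{s_{g(t)}+t}\le\frac{2\,|g(t)-r(t)|}t.$$

Since $\int_p^1t^{-2}dt\le1/p$, Cauchy–Schwarz yields $\int_p^1W\le2\|r-g\|_{L^2(\nu)}/\sqrt p$.

For $t<p$, the bracket equals $1-z_u$. Integrating in $t$ gives

$$\int_0^pW(t)\,dt=2\int_0^1(1-z_u)\log(1+p/s_u)\,du.$$

Adding the two ranges proves the lemma. $\square$

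### A.5 PROOF OF THEOREM 5.5

*Proof.* Fix a sample $a$ with leaf $A(a)$. When $u$ lies in the readout interval of $(h,k)$, set $f_{a,u}(b)=q^{(h)}_{bk}$. Its mean $s_{a,u}=\pi_{hk}$ is positive and nonincreasing in $u$. Moreover,

$$\int_0^1f_{a,u}(b)\,du=\sum_{h,k}\omega_hq^{(h)}_{ak}q^{(h)}_{bk}=r_{ab}.$$

Apply Lemma 5.4 on $(\mathcal X,\mu)$ with $g=g_{a\cdot}$, so that $G_u=S_a(u)$ and $p=\mu(A(a))$. We average its three terms over $a$.

**Entropy term.** We have

$$\mathbb E_a\int_0^1\log s_{a,u}\,du=\sum_{h,k}\omega_h\pi_{hk}\log\pi_{hk}=-\overline H,\qquad\mathbb E_a\int_0^1\log\mu(S_a(u))\,du=-H^\star.$$

The first term thus averages to $H^\star-\overline H$.

**Fit term.** Since $\mathbb E_a[1/\mu(A(a))]=K^{(L)}$, Cauchy–Schwarz bounds the average of the second term by $2\eta$.

**Leaf term.** Put $\gamma_{Ahk}=\mu(A)\,\omega_h\,z^{(h)}_{Ak}(1-z^{(h)}_{Ak})$, and let $\gamma$ be the sum of these numbers. By (3) and Cauchy–Schwarz,

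$$\gamma=\sum_A\mu(A)|e_{AA}|\le\Big(K^{(L)}\sum_A\mu(A)^2e_{AA}^2\Big)^{1/2}\le\eta.\tag{5}$$

Omit prototypes with $\pi_{hk}=0$, which contribute nothing. The third term averages to

$$T=2\sum_{A,h,k}\gamma_{Ahk}\log\Big(1+\frac{\mu(A)}{\pi_{hk}}\Big).$$

Because $\sum_A\mu(A)z^{(h)}_{Ak}=\pi_{hk}$,

$$\sum_{A,h,k}\gamma_{Ahk}\frac{\mu(A)}{\pi_{hk}}\le\mu_{\max}\sum_{h,k}\omega_h\le\kappa.$$

If $\gamma=0$, then $T=0$. Otherwise, Jensen's inequality gives $T\le2\gamma\log(1+\kappa/\gamma)$. The function $x\mapsto x\log(1+\kappa/x)$ is increasing, so (5) and the preceding bounds give

$$\mathbb E_a\int_0^1d(f_{a,u},S_a(u))^2du\le12(H^\star-\overline H)+24\eta+24\eta\log(1+\kappa/\eta).\tag{6}$$

**Argmax clusters.** The denominator of $d(C_{hk},q^{(h)}_{\cdot k})$ is at least $\pi_{hk}$. Therefore

$$\mathbb E_a\int_0^1d(\widehat S_a(u),f_{a,u})\,du\le\sum_{h,k}\omega_h\,\mathbb E_b\big|\mathbf 1[b\in C_{hk}]-q^{(h)}_{bk}\big|=2\,\mathbb E_b\sum_h\omega_h\big(1-\max_kq^{(h)}_{bk}\big).$$

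As $\max_kq^{(h)}_{bk}\ge q_b^{(h)\top}z^{(h)}_{A(b)}$, the right side is at most $2\gamma\le2\eta$. Since $d$ is a metric bounded by one,

$$d(\widehat S_a(u),S_a(u))^2\le d(f_{a,u},S_a(u))^2+2\,d(\widehat S_a(u),f_{a,u}).$$

Passing to argmax clusters thus adds at most $4\eta$ to (6), which proves (2). $\square$

### A.6 PROOF OF PROPOSITION 5.6

*Proof.* **Exact fit.** Group $N$ equal leaves into triples, and take $L=2$ and $\beta_1=1/3$. For $\theta\in[0,1]$, give the two true partitions weights $(1-\theta)/3$ and $2(1-\theta)/3$. Add three hard heads of weight $\theta/3$ each. The $j$th isolates the $j$th leaf of every triple and merges the other two. Then $r=g$, and

$$H^\star-\overline H=\theta\Big(\tfrac23\log3-H(\tfrac13,\tfrac23)\Big)=\tfrac\theta3\log\tfrac43\le\tfrac\theta{10}.$$

Each sample gives weight $2\theta/3$ to unions of two leaves. Such a union has distance at least $1/3$ from every true cluster, so $\mathcal E\ge2\theta/27$. This proves (a).

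**Masking the deficit.** Let $J=\kappa-1$. Give each prototype $J$ private spare prototypes, and replace its unit mass by $(1-\epsilon,\epsilon/J,\dots,\epsilon/J)$ with $\epsilon\le1/4$. Each head uses at most $K=\kappa N$ prototypes. The old argmax clusters are unchanged, and the new ones are empty and hence at distance one from every true cluster. So $\mathcal E\ge2\theta/27$ still holds.

Now $r=(1-\gamma)g$ with $\gamma=2\epsilon-\epsilon^2(1+1/J)\in[\epsilon,2\epsilon]$. Since $\mathbb Eg^2=11/(9N)$, we have $\eta=\gamma\sqrt{11}/3$. By continuity, each $\eta\in(0,1/4]$ is attained for some $\epsilon\in[\eta/3,\eta]$.

Each head gains entropy at least $\epsilon\log(J/\epsilon)$. Taking $\theta=\min\{1,\epsilon\log(J/\epsilon)\}$ therefore ensures $\overline H\ge H^\star$. Finally, $J/\eta\ge4$ gives $1+\kappa/\eta\le3J/\eta\le(J/\eta)^2$. Thus $\theta\ge\frac16\min\{1,\eta\log(1+\kappa/\eta)\}$, which proves (b). $\square$

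### A.7 PROOF OF COROLLARY 5.7

*Proof.* **Accuracy.** We compare neighborhoods in Jaccard distance, as Pasteris et al. (2017) do, and apply the standard greedy rule for cluster vertex deletion.

Fix $u$, and join $a,b$ when $d(\widehat S_a(u),\widehat S_b(u))<1/2$. Repeatedly delete the three vertices of an induced two-edge path. When none remains, the graph is a disjoint union of cliques. Output these cliques and one further cluster of deleted samples.

Call $a$ *bad* if $d(\widehat S_a(u),S_a(u))\ge1/4$. Distinct true clusters at one level have distance one. Hence two samples that are not bad are adjacent exactly when they share a true cluster. It follows that every deleted triple contains a bad sample, and that all surviving samples that are not bad are grouped correctly.

The error is thus at most three times the bad fraction, which is at most $16\,\mathbb E_ad(\widehat S_a(u),S_a(u))^2$. Integrating over $u$ proves (a).

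**Whole heads.** Apply Lemma 5.4 on $\mathcal X^2$ with $f_u=r^{(h(u))}$. Here $s_u=\|\pi_{h(u)}\|_2^2\ge1/K$ is nonincreasing, and $p=\sum_A\mu(A)^2$ lies in $[1/K^{(L)},\mu_{\max}]$. The first term equals $H_2^\star-\overline H_2$, and the second is at most $2\eta$.

For the third, $p/s_u\le\kappa$. Also, $\int_0^1(1-z_u)\,du$ is the mean of $g-r$ on $\{g=1\}$, which is at most $\sqrt{\mathcal L/p}\le\eta$. This proves (b). $\square$

### A.8 PROOF OF THEOREM 5.8

*Proof.* **Uniform deviation.** Hoeffding's lemma states that a centered variable $X$ confined to an interval of length $c$ has $\mathbb Ee^X\le e^{c^2/8}$ (Hoeffding, 1963). Fix a relation $r$ with values in $[0,1]$. Put $x_i=r_{a_ib_i}-g_{a_ib_i}$ and

$$Z_i=(r_{a_ib_i}-y_i)^2-(g_{a_ib_i}-y_i)^2=x_i^2+2x_i(g_{a_ib_i}-y_i).$$

Then $\mathbb E[e^{-Z_i}\mid a_i,b_i]\le e^{-x_i^2/2}\le1-x_i^2/3$, so $\mathbb Ee^{-\sum_iZ_i}\le e^{-m\mathcal L/3}$.

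Clip the net to $[0,1]$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$, every net element satisfies $\mathcal L/3\le m^{-1}\sum_iZ_i+(D+t)/m$. Passing from a relation to its net approximation changes each squared loss by at most $2/m$. Since $\widehat J-\widehat J^\star=m^{-1}\sum_iZ_i+\alpha(H^\star-\overline H)$, every model in (a) satisfies

$$\mathcal L/3+\alpha(H^\star-\overline H)\le\xi.\tag{7}$$

**Hierarchy error.** Put $\zeta=\alpha K$ and $\lambda=\log(1+1/\alpha)$. Since $\eta^2\le K\mathcal L$, (7) gives $12(H^\star-\overline H)\le12\xi/\alpha-4\eta^2/\zeta$. Using $\kappa\le K$ and treating $\eta\le\zeta$ and $\eta>\zeta$ separately gives $\eta\log(1+\kappa/\eta)\le(\eta+\zeta)\lambda$. Substituting into (2) and maximizing over $\eta$,

$$\mathcal E\le\frac{12\xi}\alpha+24\lambda\zeta+(28+24\lambda)\eta-\frac{4\eta^2}\zeta\le\frac{12\xi}\alpha+\zeta\big(24\lambda+(7+6\lambda)^2\big).$$

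The last term is at most $\zeta(9+6\lambda)^2=B(\alpha)$, which proves (a).

**Exact recovery.** Comparison with the true model shows that a minimizer in (b) satisfies (7) with $\xi=0$. Hence $\mathcal E\le B(\alpha)$.

Replacing all assignments by their leaf means preserves $\overline H$. It strictly lowers $\mathcal L$ unless $r$ is constant on every product of leaves, so a minimizer has this property. For $a,b$ in one leaf,

$$0=r_{aa}-2r_{ab}+r_{bb}=\sum_h\omega_h\|q^{(h)}_a-q^{(h)}_b\|_2^2.$$

Every head of positive weight is thus constant on leaves. If the readout at $u$ is wrong for one sample, it is wrong for that sample's whole leaf, at distance at least $\mu_{\min}$. Each such $u$ contributes at least $\mu_{\min}^3$ to the integrand of $\mathcal E$, which proves (b).

**Lower bound.** We use Assouad's method (see Tsybakov, 2009). Pair up $K$ equal leaves and divide the pairs into $D$ equal groups. Put $\tau=\frac14\min\{1,\sqrt{KD/m}\}$. For $\sigma\in\{0,1\}^D$, give paired leaves in group $j$ the grade $\frac12+\tau\sigma_j$, and give all other pairs of distinct leaves grade zero. Each $\sigma$ defines a hierarchy with at most three levels.

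Suppose $\sigma,\sigma'$ differ only in that $\sigma_j=1$ and $\sigma'_j=0$. A sampled pair has different grades under them with probability $1/(KD)$. The Kullback–Leibler divergence between the sample laws is therefore at most $4m\tau^2/(KD)\le1/4$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\mathrm{TV}\le1/2$.

For $a$ in group $j$ and $u\in[\frac12,\frac12+\tau)$, the two targets are at distance $1/2$. The squared distances from any estimate to them sum to at least $1/8$. The two errors on this region thus sum to at least $\tau/(8D)$, and their expectations under the respective laws sum to at least $(1-\mathrm{TV})\,\tau/(8D)\ge\tau/(16D)$.

Averaging over $\sigma$ and summing over $j$ gives expected error at least $\tau/32$, which proves (c). $\square$
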